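# How Far Can a Stable Initialization Propagate Signals? A Three-Quarters Law for Deep GCNs with Missing Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When most node features are missing, a graph convolutional network (GCN) has to carry the remaining ones across the graph. We ask how far $L$ layers can carry them at initialization, if the layer-wise weight variances are free but the gradient must stay within a fixed factor $B$ of the forward signal. We answer this in the infinite-width limit, for bounded-degree graphs and nonnegative features. With ReLU, no variances improve on the random-walk distance $\sqrt L$ by more than a logarithmic factor. With tanh, the answer is $L^{3/4}$. No stable choice of variances exceeds this order on any graph of size at most $\exp(L^{1/3})$, and the single hidden variance $1+\Theta(L^{-1/2})$ attains it on grids. On a cycle with one observed node, the optimal distance is asymptotic to $(\frac43(B-1)L^3)^{1/4}$ as $L\to\infty$ and then $B\downarrow1$.

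## 1 Introduction

A main reason to deepen a graph neural network is to let distant nodes communicate. An $L$-layer network nominally sees $L$ hops. Existing analyses reduce its propagation to a random walk, which on a grid covers only about $\sqrt L$ hops (Luo et al., 2016; Xu et al., 2018; Finder et al., 2025).

Wang et al. (2025) approach depth through initialization. Their method, SPoGInit, searches for layer-wise weight variances that stabilize forward signal propagation (FSP), backward signal propagation (BSP), and graph embedding variation (GEV). One of their long-range experiments sets the features of the test nodes to zero, so that all information must come from elsewhere in the graph. Their metrics are sums over nodes, however, and do not record where the signal arrives. This suggests a question:

*How far into the featureless part of a graph can a choice of variances send the signal while keeping the gradient stable?*

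The random-walk answer turns out to be right for ReLU and wrong for tanh. A heuristic calculation gives the exponent. A tanh layer running at a small variance $q$ attenuates strong signals by $e^{-q}$ relative to weak ones, but it multiplies the gradient-to-signal ratio by only $1+\frac43q^2$. Stability therefore allows $q\asymp L^{-1/2}$, and weak signals gain a total factor $e^{\Theta(\sqrt L)}$. This offsets the random-walk tail $e^{-\Theta(r^2/L)}$ up to distance $r\asymp L^{3/4}$.

We prove both directions.

- **A limit for every variance search.** On any bounded-degree graph, a stable tanh initialization can amplify random-walk probabilities by at most $\exp(O(\sqrt L+\log n\log L))$ (Theorem 3.2).
- **An optimal initialization.** One explicit hidden variance achieves amplification $n^{-2}\exp(\Omega(\sqrt L))$ on every such graph (Theorem 4.1). This gives the exponent $3/4$ on grids and an exponential depth separation from ReLU on trees. On cycles we also determine the leading constant (Theorem 4.4).

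## 2 Preliminaries and Background

Inequalities, minima and powers of vectors are entrywise, as are inequalities between matrices. We write $\circ$ for the entrywise product and $\succeq$ for the positive semi-definite order.

### 2.1 Graph convolutional networks

**Featured graph.** Let $\mathcal G$ be connected, with $n\ge2$ nodes and maximum degree at most $\Delta$. Let $\tilde A$ and $\tilde D=\mathrm{diag}(\tilde d_i)$ be its adjacency and degree matrices after adding self-loops. Put
$$\hat A=\tilde D^{-1/2}\tilde A\tilde D^{-1/2},\qquad P=\tilde D^{-1}\tilde A,\qquad N=\sum_i\tilde d_i\le(\Delta+1)n .$$
The random walk $P$ is reversible for $\pi_i=\tilde d_i/N$, and $\hat A=\tilde D^{1/2}P\tilde D^{-1/2}$.

**Missing features.** Features are observed on a nonempty node set $S$. The row $x_i$ of $X\in\mathbb R^{n\times d_0}$ is a unit vector with nonnegative entries if $i\in S$, and is zero otherwise. One-hot and normalized bag-of-words features are examples.

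**Vanilla GCN.** For an activation $\phi$ and depth $L\ge4$,
$$H^{(1)}=\hat AXW^{(1)},\qquad H^{(l+1)}=\hat A\,\phi(H^{(l)})\,W^{(l+1)}.$$

### 2.2 Initialization

The entries of $W^{(l)}\in\mathbb R^{d_{l-1}\times d_l}$ are independent $\mathcal N(0,\sigma_l^2/d_{l-1})$, and biases are zero. A *schedule* is any choice of $\sigma_1,\dots,\sigma_L>0$. It may depend on $\mathcal G$, $X$ and $L$, as it does in SPoGInit.

At infinite width, let $\Sigma^{(l)}$ be the covariance of one channel of $H^{(l)}$. Let $K^{(l)}$ be the Gram matrix of that channel's gradients with respect to $W^{(1)}$, multiplied by the weight variance $\sigma_1^2/d_0$. Then $\Sigma^{(1)}=K^{(1)}=\sigma_1^2\hat AXX^\top\hat A/d_0$, and
$$\Sigma^{(l+1)}=\sigma_{l+1}^2\hat A\,G^{(l)}\hat A,\qquad K^{(l+1)}=\sigma_{l+1}^2\hat A\,(\dot G^{(l)}\circ K^{(l)})\hat A. \tag{1}$$
Here $G^{(l)}=\mathbb E[\phi(h)\phi(h)^\top]$ and $\dot G^{(l)}=\mathbb E[\phi'(h)\phi'(h)^\top]$ for $h\sim\mathcal N(0,\Sigma^{(l)})$. The first recursion is the NNGP correspondence used by Wang et al. (2025). The second is the first-layer part of the neural tangent kernel (Jacot et al., 2018; Du et al., 2019). All our results concern (1).

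## 3 Theoretical Analysis of the Reach of GCN Initializations

We use node-wise versions of the forward and backward metrics.

**Forward signal propagation.** Let $q_i^{(l)}=\Sigma^{(l)}_{ii}$ and $\bar q_l=\max_iq_i^{(l)}$. The *relative signal* at node $i$ and the *reach* at level $\varepsilon\in(0,1)$ are
$$\rho_i=\sqrt{q_i^{(L)}/\bar q_L},\qquad R_\varepsilon=\max\{\mathrm{dist}(i,S):\rho_i\ge\varepsilon\}.$$

**Backward signal propagation.** For $B>1$, a schedule is *$B$-stable* if
$$K^{(l)}_{ii}\le B\,q_i^{(l)}\qquad\text{for all nodes }i\text{ and all }l\le L .$$
For tanh, $K^{(l)}_{ii}\ge q_i^{(l)}$ always holds (Lemma A.2), so stability means that the two signals are comparable. Rescaling the output layer changes neither reach nor stability.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\Delta$, $d_0$ and $B$. Their values may change from line to line.

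### 3.1 Theoretical results for standard initializations

**Theorem 3.1.**

1. *For ReLU and any schedule, $\rho_i\le Cn\,P^L(i,S)$.*
2. *For tanh with all $\sigma_l^2\le1$, $\rho_i\le CnL^{\Delta+1}P^L(i,S)$.*

The bound of Carne (1985) and Varopoulos (1985) states that
$$P^t(i,j)\le2\sqrt{\pi_j/\pi_i}\;e^{-\mathrm{dist}(i,j)^2/(2t)}. \tag{2}$$
In both cases, therefore, $R_\varepsilon\le C\sqrt{L\log(nL/\varepsilon)}$. Part 2 covers the Conventional and LeCun initializations considered by Wang et al. The proof is in Appendix C.1.

### 3.2 Theoretical results for arbitrary stable initializations

**Theorem 3.2.** *For tanh, every $B$-stable schedule satisfies*
$$\sum_{l<L}\bar q_l\le C\big(\sqrt L+\log n\log L\big). \tag{3}$$
*Consequently, at every node,*
$$\rho_i\le\exp\!\big(C(\sqrt L+\log n\log L)\big)\,P^L(i,S).$$

For a network on a single node, (3) would follow from $\sum_l\bar q_l^{\,2}=O(1)$ and the Cauchy–Schwarz inequality. On a graph, the most saturated node can move from layer to layer, and the paths that carry the gradient tend to avoid saturated nodes. The proof in Appendix C.2 shows that they cannot avoid saturation for long. By reversibility, the regions these paths visit have already received some signal, and sustained saturation raises that signal to a constant fraction of the maximum.

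## 4 An Initialization with Optimal Reach

In this section $\phi=\tanh$. Put $b=\min\{1,\sqrt{\log B}\}/(5(\Delta+1))$, and take
$$\sigma_1^2=b^2d_0,\qquad \sigma_l^2=1+\frac b{\sqrt L}\quad(l\ge2). \tag{4}$$

**Theorem 4.1.** *The schedule (4) is $B$-stable, and at every node*
$$\rho_i\ge c\,\min\Big\{1,\ n^{-2}e^{c\sqrt L}\max_{1\le t\le L/2}P^t(i,S)\Big\}.$$

The proof, in Appendix D, also controls absolute sizes. After multiplying $\sigma_L^2$ by $\sqrt L$, both $q_i^{(L)}$ and $K^{(L)}_{ii}$ are bounded everywhere, and they are of order one wherever the minimum equals $1$.

**Corollary 4.2 (three-quarters law).** *Let $L$ be sufficiently large and $\log n\le L^{1/3}$.*

1. *On any graph, every $B$-stable schedule has $\rho_i\le e^{-\sqrt L}$ whenever $\mathrm{dist}(i,S)\ge CL^{3/4}$.*
2. *On a periodic grid of fixed dimension, the schedule (4) has $\rho_i\ge c$ whenever $\mathrm{dist}(i,S)\le cL^{3/4}$.*

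On a grid, then, a depth of order $r^{4/3}$ is necessary and sufficient to cross $r$ featureless hops stably.

The gain is larger across bottlenecks. Take a complete binary tree, let $S$ be one leaf $o$, and let $i$ be a leaf in the other half. The stationary walk crosses the root within $L$ steps with probability $O(L/n)$, so symmetry gives $P^L(i,o)=O(L/n^2)$. By Theorem 3.1, ReLU needs $L=\Omega(n)$ to obtain $\rho_i\ge c$. On the other hand, $P^r(i,o)\ge4^{-r}$ for $r=\mathrm{dist}(i,o)=O(\log n)$. By Theorem 4.1, tanh needs only $L=O(\log^2n)$.

The signal that arrives also preserves the geometry of the features.

**Proposition 4.3.** *Let $S=\{o\}$ and let the schedule be $B$-stable. Run the same network on two features at $o$ with inner product $t\in[0,1]$. At every node with $\rho_i>0$, the correlation of the two outputs lies in $[t/B,\,t]$.*

Finally, we solve the variance search on a cycle to leading order.

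**Theorem 4.4.** *Let $\mathcal G$ be the cycle on $2L+1$ nodes, let $S=\{o\}$, and fix $\varepsilon\in(0,1)$. Let $R^*(L,B)$ be the maximum of $R_\varepsilon$ over all $B$-stable schedules. As $L\to\infty$, the lower and upper limits of*
$$\frac{R^*(L,B)}{\big(\tfrac43(B-1)L^3\big)^{1/4}}$$
*are functions of $B$ that tend to $1$ as $B\downarrow1$. In the same order of limits, the optimum is asymptotically attained by a suitable $\sigma_1$ and one common variance*
$$\sigma_2^2=\dots=\sigma_L^2=1+(1-o(1))\sqrt{3(B-1)/L}.$$

In this regime, searching each layer's variance separately gains nothing to leading order. The proof is in Appendix E.

## 5 Related works

**Effective receptive fields and over-squashing.** Luo et al. (2016) derive the $\sqrt L$ scale for convolutional networks and treat tanh by linearization. Xu et al. (2018) relate influence in ReLU GCNs to random walks, under an assumption on path activations. Finder et al. (2025) and Bianchi (2026) obtain diffusive ranges for linear propagation on graphs. These works measure sensitivity to individual inputs. For a linear network this agrees with our forward signal from one observed node, but for a nonlinear network the notions differ.

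Di Giovanni et al. (2023) bound sensitivities by powers of the aggregation matrix. They mention a possible intermediate range of depths in which depth helps before gradients vanish. We identify such a range at initialization and infinite width. We do not address their conjecture about networks of bounded width.

**Signal propagation.** The mean-field framework is due to Poole et al. (2016) and Schoenholz et al. (2017). Epping et al. (2024) use it to find a non-oversmoothing phase of GCNs. The closest work is Wang et al. (2025), from which we take the setting and the layer-wise search space. Neither of these two papers bounds the distance travelled by the signal. Keeping each layer only weakly nonlinear is an established idea (Pennington et al., 2017; Martens et al., 2021), as is measuring nonlinearity by a gradient-to-signal ratio (Philipp & Carbonell, 2018). To our knowledge, the resulting trade-off with reach is new.

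**Spreading fronts.** Our lower bounds view the forward signal as a Fisher–KPP front. The moving-interval argument in Appendix E follows the usual comparison method for such recursions (Weinberger, 1982). The recursion (1) is matrix-valued and is not assumed monotone, so we first extract a scalar inequality from it.

**Missing features.** The zero-filling experiment goes back to Zhao & Akoglu (2020). Rossi et al. (2022) instead impute features by diffusion, and Chialà et al. (2026) study the limits of that approach when the missingness follows the graph structure.

## 6 Limitations and future works

Our results concern vanilla GCNs at infinite width and at initialization. We make no claim about trained accuracy, GEV, or networks with normalization layers. The proofs use nonnegative features and stability at every node and depth, and the constants are not optimized. The sharp dependence on large $B$ remains open.

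Like the BSP metric of Wang et al., our stability condition concerns weight gradients. Any perturbation at featureless nodes, such as a nonzero bias, is amplified along with the signal. The schedule (4) is therefore meant for bias-free layers and exactly zero-filled features.

## 7 Conclusion

With ReLU, the weight variances cannot move the reach of a GCN beyond the random-walk scale. With tanh, stable gradients allow an amplification of $e^{\Theta(\sqrt L)}$ over random-walk probabilities, which gives reach $\Theta(L^{3/4})$ on grids. A single hidden variance slightly above one achieves this order.

# Appendix

## A Signal propagation theory for tanh-activated GCN

### A.1 Gaussian integrals

For a standard normal $Z$, let $g(q)=\mathbb E\,\phi'(\sqrt qZ)$ and $V(q)=\mathbb E\,\phi(\sqrt qZ)^2=1-g(q)$. In the next lemma, $(h_1,h_2)$ is a centered Gaussian pair with variances $q_1,q_2$ and covariance $z\ge0$. We write $g_k=g(q_k)$, $G=\mathbb E\,\phi(h_1)\phi(h_2)$ and $\dot G=\mathbb E\,\phi'(h_1)\phi'(h_2)$.

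**Lemma A.1.** *The function $\beta=-2g'/g$ is smooth and positive on $[0,\infty)$, with $\beta(0)=2$. Moreover:*

1. *$g(q)\ge(1+2q)^{-1/2}\ge e^{-q}$, and $V(q)\le q/(1+q)$.*
2. *$G$ is increasing and convex in $z$, with $G\ge g_1g_2z$ and $G^2\le g_1g_2\dot Gz^2$.*
3. *$g_1g_2\le\dot G\le g_1g_2+2q_1q_2$, and $\dot Gz-G\ge\frac13\beta(q_1)\beta(q_2)g_1g_2z^3$.*
4. *If $q_1,q_2\le Q\le1$, then*
$$G=g_1g_2z\big(1+(\tfrac23+O(Q))z^2\big),\qquad \dot G=g_1g_2\big(1+(2+O(Q))z^2\big).$$

*Proof.* We use the fact that the logistic density is a Gaussian scale mixture (Andrews & Mallows, 1974). Explicitly, the product formula for $\cosh$ gives
$$\phi'(x)=\mathbb E\,e^{-\tau x^2/2},\qquad \tau=\sum_{k\ge1}\frac{8\,\xi_k}{\pi^2(2k-1)^2},$$
with independent $\mathrm{Gamma}(2,1)$ variables $\xi_k$. All moments of $\tau$ are finite, and $\mathbb E\tau=2$. Thus $g(q)=\mathbb E(1+\tau q)^{-1/2}$. This gives the claims on $\beta$, and Jensen's inequality gives part 1.

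Let $\tau'$ be an independent copy of $\tau$. Let $\tilde{\mathbb E}$ denote expectation weighted by the density $[(1+\tau q_1)(1+\tau'q_2)]^{-1/2}/(g_1g_2)$. Define $\theta\in[0,\pi/2)$ by
$$\sin^2\theta=\frac{\tau\tau'z^2}{(1+\tau q_1)(1+\tau'q_2)} .$$
Gaussian integration gives the first identity below. The second follows from $\partial G/\partial z=\dot G$ (Price, 1958) and $G=0$ at $z=0$. The third follows from the definition of $\beta$.
$$\dot G=g_1g_2\,\tilde{\mathbb E}\sec\theta,\qquad G=g_1g_2z\,\tilde{\mathbb E}\frac\theta{\sin\theta},\qquad \tilde{\mathbb E}\sin^2\theta=\beta(q_1)\beta(q_2)z^2 .$$
Since $\dot G$ is at least $g_1g_2$ and increases in $z$, the first claims of part 2 hold. Also $\theta^2\le\int_0^\theta\cos\cdot\int_0^\theta\sec\le\sin\theta\tan\theta$. Hence $(\theta/\sin\theta)^2\le\sec\theta$, and Jensen's inequality completes part 2.

With $c_k=\binom{2k}k4^{-k}$, we have
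$$\sec\theta=\sum_{k\ge0}c_k\sin^{2k}\theta,\qquad \frac\theta{\sin\theta}=\sum_{k\ge0}\frac{c_k}{2k+1}\sin^{2k}\theta .$$
Comparing terms gives the lower bounds in part 3. In either series, the terms with $k\ge2$ sum to at most $\sin^4\theta\sec\theta\le z^4\tau^2\tau'^2\sqrt{1+\tau q_1}$, which gives part 4.

Finally, $\phi'(x)$ is a 1-Lipschitz function of $x^2$, so $\mathrm{Var}\,\phi'(h_k)\le2q_k^2$. The covariance $\dot G-g_1g_2$ is therefore at most $2q_1q_2$. ∎

We write $\beta_Q=\min_{[0,Q]}\beta$.

### A.2 The linear part of the signal

Define
$$M_l=\sigma_{l+1}\hat A\,\mathrm{diag}\big(g(q^{(l)})\big),\qquad M_{l,T}=M_{T-1}\cdots M_l,$$
with $M_{T,T}=I$. Put $F^{(l)}=M_{1,l}\,\sigma_1\hat AX/\sqrt{d_0}$ and $\Lambda^{(l)}=F^{(l)}F^{(l)\top}$. For a unit vector $e\ge0$, chosen below, let $a^{(l)}=F^{(l)}e\ge0$.

**Lemma A.2.** *Entrywise, $0\le\Lambda^{(l)}\le\Sigma^{(l)}\le K^{(l)}$ and $\Sigma^{(l)}\circ\Sigma^{(l)}\le\Lambda^{(l)}\circ K^{(l)}$. If $\bar q_l\le Q$ for all $l<T$, then at every node $o$,*
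$$K^{(T)}_{oo}-q_o^{(T)}\ge\frac{\beta_Q^2}3\sum_{l<T}\big(M_{l,T}\,(a^{(l)})^3\big)_o^2 . \tag{5}$$

*Proof.* The three matrices agree and are nonnegative at $l=1$. Their ordering propagates through (1) because $g_ig_j\Sigma_{ij}\le G_{ij}\le\dot G_{ij}\Sigma_{ij}$. By Lemma A.1(2) and induction,
$$G_{ij}^2\le(g_ig_j\Lambda_{ij})(\dot G_{ij}K_{ij}).$$
The Cauchy–Schwarz inequality preserves this relation under the nonnegative sums in (1).

For $E^{(l)}=K^{(l)}-\Sigma^{(l)}$ we have
$$E^{(l+1)}=\sigma_{l+1}^2\hat A\Big(\dot G^{(l)}\circ E^{(l)}+\big(\dot G^{(l)}\circ\Sigma^{(l)}-G^{(l)}\big)\Big)\hat A. \tag{6}$$
By Lemma A.1(3), this is entrywise at least $M_l\big(E^{(l)}+\frac13\beta_Q^2(\Lambda^{(l)})^{\circ3}\big)M_l^\top$. Iterate and take the $(o,o)$ entry. Since $\Lambda\succeq aa^\top$, the Schur product theorem gives $\Lambda^{\circ3}\succeq a^3(a^3)^\top$, and (5) follows. ∎

For a $B$-stable schedule, the lemma gives $\Lambda_{ii}\le q_i\le B\Lambda_{ii}$. In Appendices C and D we take $e=\mathbf 1/\sqrt{d_0}$. Since $F\ge0$, we then have $a_i^2\le\Lambda_{ii}\le d_0a_i^2$. The vector $w^{(l)}=\tilde D^{-1/2}a^{(l)}$ therefore satisfies
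$$w^{(l+1)}=\sigma_{l+1}P\big(g(q^{(l)})\circ w^{(l)}\big),\qquad w_i^2\le a_i^2\le q_i\le Cw_i^2 . \tag{7}$$

**Lemma A.3.** *Every $B$-stable schedule has $\bar q_l\le Q$ for $l<L$, where $Q=Q(\Delta,B)<\infty$ and $Q\to0$ as $B\downarrow1$.*

*Proof.* Let $q=q_i^{(l)}=\bar q_l$. All summands in (6) are nonnegative, so
$$E_{ii}^{(l+1)}\ge\sigma_{l+1}^2\tilde d_i^{-2}\big(q\,\mathbb E\phi'(\sqrt qZ)^2-V(q)\big).$$
Also $q_i^{(l+1)}\le\sigma_{l+1}^2\tilde d_iV(q)$, because $\sum_j\hat A_{ij}\le\tilde d_i^{1/2}$. Stability gives
$$\frac{q\,\mathbb E\phi'(\sqrt qZ)^2}{V(q)}-1\le(B-1)(\Delta+1)^3 .$$
The left side is continuous, and it is positive for $q>0$ by Lemma A.1(3). It grows like $\sqrt q$ as $q\to\infty$. Both claims follow. ∎

**Lemma A.4.**

1. *For any schedule, $\rho_i\le N\sqrt{\Delta+1}\,\exp\big(\sum_{l<L}\bar q_l\big)P^L(i,S)$.*
2. *Let $s>0$ and $\delta\ge0$. If $\sigma_1^2\le sd_0$ and $\sigma_l^2\le1+\delta$ for $l\ge2$, then $q_i^{(l)}\le\tilde d_iy_l$, where $y_l=\delta+(l-1+1/s)^{-1}$.*

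*Proof.* The triangle inequality in $L^2$ gives
$$\sqrt{q^{(1)}}\le\sigma_1\hat A\mathbf 1_S/\sqrt{d_0},\qquad \sqrt{q^{(l+1)}}\le\sigma_{l+1}\hat A\sqrt{V(q^{(l)})}. \tag{8}$$
Let $\omega=\sigma_1\cdots\sigma_L/\sqrt{d_0}$. Since $V(q)\le q$, we get $(q_i^{(L)})^{1/2}\le\omega\sqrt{\Delta+1}\,P^L(i,S)$. Since $g(q)\ge e^{-q}$, any $o\in S$ has
$$(q_o^{(L)})^{1/2}\ge\|F_{o,:}^{(L)}\|\ge\omega\, e^{-\sum_{l<L}\bar q_l}P^L(o,o).$$
Part 1 follows from the first inequality in (9) below.

For part 2, use (8), the identity $\hat A\tilde d^{1/2}=\tilde d^{1/2}$, and the bound $V(\tilde d_jy)\le\tilde d_jy/(1+y)$. The induction closes because
$$\frac{(1+\delta)y_l}{1+y_l}=\delta+\frac{y_l-\delta}{1+y_l}\le y_{l+1}.\qquad∎$$

## B Random walks and growth up to a cap

For all $h\ge0$ and $p\in(0,1)$,
$$P^h(i,i)\ge\frac1N,\qquad P^h\Big(i,\big\{j:P^h(j,i)<p/N\big\}\Big)\le p. \tag{9}$$
Indeed, reversibility and Cauchy–Schwarz give $P^{2k}(i,i)\ge\pi_i$, and one self-loop handles odd times. The second inequality follows by summing $P^h(i,j)=\pi_jP^h(j,i)/\pi_i$.

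We also use the Gaussian lower bound of Hebisch & Saloff-Coste (1993). On $\mathbb Z^k$, and hence on a periodic grid of dimension $k$,
$$P^t(i,j)\ge c\,t^{-k/2}e^{-Cr^2/t}\qquad\text{for }t\ge1\text{ and }r=\mathrm{dist}(i,j)\le ct, \tag{10}$$
with constants depending only on $k$.

**Lemma B.1.** *Let $\eta>0$ and $\gamma_l\ge0$. Suppose nonnegative vectors satisfy*
$$u^{(l+1)}\ge P\min\{e^{\gamma_l}u^{(l)},\eta\}\qquad(1\le l<L). \tag{11}$$
*Put $\Gamma(t,l)=\sum_{k=t}^{l-1}\gamma_k$. Then, for $t\le l\le L$,*
$$u^{(l)}\ge P^{l-t}\min\{e^{\Gamma(t,l)}u^{(t)},\eta\}. \tag{12}$$
*If $\gamma_l\equiv\gamma$, $t+2h\le L$ and $p\in(0,1)$, then also*
$$u_i^{(L)}\ge(1-p)\min\Big\{\eta,\ pN^{-2}e^{\gamma h}\min\{u_i^{(t)},\eta\}\Big\}. \tag{13}$$

*Proof.* The map $f\mapsto\min\{e^{\gamma_l}f,\eta\}$ is increasing and concave. By Jensen's inequality, $\min\{e^{\gamma_l}P^kf,\eta\}\ge P^k\min\{e^{\gamma_l}f,\eta\}$. Induction gives (12).

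By (12) and the first part of (9), $u_j^{(L-h)}\ge N^{-1}P^h(j,i)\min\{u_i^{(t)},\eta\}$ for every $j$. Now apply (12) from layer $L-h$ to layer $L$, and use the second part of (9). ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 3.1

For ReLU, (8) holds with $V(q)=q/2$. Hence $(q_i^{(L)})^{1/2}\le C\omega P^L(i,S)$, where now $\omega=2^{-(L-1)/2}\sigma_1\cdots\sigma_L/\sqrt{d_0}$.

Writing $\mathrm{ReLU}(x)=(x+|x|)/2$ gives $4G_{ij}=\Sigma_{ij}+\mathbb E|h_ih_j|\ge2\Sigma_{ij}$. The positive unit vector $v=\sqrt\pi$ satisfies $\hat Av=v$, so
$$n\bar q_L\ge v^\top\Sigma^{(L)}v\ge\omega^2\|X^\top v\|^2\ge\omega^2/N .$$
This proves part 1. Part 2 follows from Lemma A.4 with $s=1$ and $\delta=0$, which gives $\bar q_l\le(\Delta+1)/l$. ∎

### C.2 Proof of Theorem 3.2

By Lemma A.4(1), it suffices to prove (3).

**Step 1: saturation raises weak signals relative to the maximum.** Take $Q$ from Lemma A.3 and put $\alpha=\min\{\beta_Q/4,\,1/(4Q)\}$. Define
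$$m_l=\max_iw_i^{(l)},\qquad u^{(l)}=w^{(l)}/m_l,\qquad \gamma_l=\alpha m_l^2 .$$
Then $\gamma_l\le1/4$ for $l<L$. By (7), there is a constant $\lambda\ge1$ with $q_j^{(l)}\le\lambda\gamma_l(u_j^{(l)})^2$. In particular, it is enough to bound $\Gamma(1,L)$.

For $l<L$ we have $g(q_j)\le e^{-2\alpha w_j^2}$, and $xe^{-2\alpha x^2}$ increases on $[0,\sqrt Q]$. Thus $m_{l+1}\le\sigma_{l+1}e^{-2\gamma_l}m_l$, and
$$u^{(l+1)}\ge P\big(e^{2\gamma_l}g(q^{(l)})\circ u^{(l)}\big).$$
If $\lambda u_j^2\le1$, then $g(q_j)\ge e^{-\gamma_l}$. Otherwise $g(q_j)u_j\ge\eta:=e^{-Q}\lambda^{-1/2}$. So (11) holds.

Choose a node $o$ with $u_o^{(1)}=1$. By (12),
$$u_j^{(l)}\ge\eta P^{l-1}(j,o). \tag{14}$$
Averaging the recursion in (7) against $\pi$ also gives, for $l\le T\le L$,
$$m_T\ge\pi\cdot w^{(T)}\ge\sigma_{l+1}\cdots\sigma_T\,e^{-\lambda\Gamma(l,T)}\,m_l/N. \tag{15}$$

**Step 2: stability bounds saturation along backward paths.** Fix $h\ge1$ with $2h+1\le L$, and put $t=h+1$ and $T=2h+1$. For $l\in[t,T]$, define the probability vector
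$$\mu_l(j)=M_{l,T}(o,j)\,a_j^{(l)}/a_o^{(T)} .$$
Divide (5) by $(a_o^{(T)})^2$. The left side is bounded by stability and (7). Since $a_j^2\ge m_l^2u_j^2$, Jensen's inequality yields
$$\sum_{l=t}^{T-1}\gamma_l^2\,\big(\mu_l\cdot u^{(l)}\big)^4\le C. \tag{16}$$

**Step 3: these paths must meet strong signals.** By (14) and (9), $u_o^{(T)}\ge\eta/N$. Combining this with $g\le1$ and (15) gives
$$\mu_l(j)\le\Theta_lP^{T-l}(o,j),\qquad \Theta_l=\eta^{-1}N^2e^{\lambda\Gamma(l,T)} .$$
Therefore $\mu_lP^{l-t}\le\Theta_lP^h(o,\cdot)$. Apply (9) with $p=1/(2\Theta_l)$. It shows that $\mu_lP^{l-t}$ gives mass at least $1/2$ to nodes $j$ with $P^h(j,o)\ge1/(2N\Theta_l)$. At these nodes, (14) gives $u_j^{(t)}\ge\eta/(2N\Theta_l)$.

Call $l$ *good* if $e^{\Gamma(t,l)}\ge2N\Theta_l$, that is, if
$$\Gamma(t,l)\ge\lambda\Gamma(l,T)+\log(2N^3/\eta).$$
For good $l$, (12) now gives $\mu_l\cdot u^{(l)}\ge\eta/2$.

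**Step 4: summation.** The index $t$ is not good. Let $l_0$ be the last index in $[t,T]$ that is not good. By (16) and Step 3, $\sum_{l_0<l<T}\gamma_l^2\le C$. Hence $\Gamma(l_0,T)\le\frac14+C\sqrt h$. Since $l_0$ is not good,
$$\sum_{l=h+1}^{2h}\gamma_l=\Gamma(t,T)\le(1+\lambda)\Gamma(l_0,T)+\log(2N^3/\eta)\le C(\sqrt h+\log n).$$
Apply this with $h=\lfloor(L-1)/2\rfloor$ and with every power of two not exceeding it. These $O(\log L)$ blocks cover $\{1,\dots,L-1\}$ except for at most two indices. Summing proves (3). ∎

## D Proofs for the explicit initialization

*Proof of Theorem 4.1.* Put $\delta=b/\sqrt L$. Lemma A.4(2) with $s=b^2$ gives $\bar q_l\le1/2$, $\bar q_L\le C\delta$, and
$$\sum_{l\le L}\bar q_l^{\,2}\le(\Delta+1)^2\big(2L\delta^2+2(b^4+b^2)\big)\le6(\Delta+1)^2b^2 .$$
By parts 1 and 3 of Lemma A.1, $\dot G^{(l)}_{ij}\le g_ig_j(1+4\bar q_l^{\,2})$. Induction gives
$$K^{(l)}\le e^{24(\Delta+1)^2b^2}\Lambda^{(l)}\le B\Sigma^{(l)} .$$
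The schedule is therefore $B$-stable, and (7) applies.

Let $u^{(l)}=w^{(l)}/\sqrt\delta$. If $q_j\le\delta/4$, then
$$\sqrt{1+\delta}\,g(q_j)\ge\sqrt{(1+\delta)/(1+\delta/2)}\ge e^{\delta/8}.$$
Otherwise $u_j\ge c$ by (7), while $g(q_j)\ge2^{-1/2}$. Hence (11) holds with $\gamma_l=\delta/8$ and a constant $\eta$.

Since $\langle x_j,e\rangle\ge d_0^{-1/2}$ on $S$, we may decrease $\eta$ so that $u^{(1)}\ge\eta P\mathbf 1_S$. Then (12) gives $u_i^{(t)}\ge\eta P^t(i,S)$. For $t\le L/2$, apply (13) with $h=\lfloor L/4\rfloor$ and $p=1/2$. The theorem follows because $q_i^{(L)}\ge\delta(u_i^{(L)})^2$ and $\bar q_L\le C\delta$. ∎

*Proof of Corollary 4.2.* For large $L$ we have $\log n\log L=o(\sqrt L)$. Part 1 follows from Theorem 3.2 and (2). For part 2, apply (10) with $t=\lfloor L/2\rfloor$ and a node of $S$ nearest to $i$. If their distance is at most $c'L^{3/4}$, then $P^t(i,S)\ge cL^{-k/2}e^{-Cc'^2\sqrt L}$. For small $c'$ and large $L$, the minimum in Theorem 4.1 equals $1$. ∎

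*Proof of Proposition 4.3.* The two runs have the same $\Sigma^{(l)}$ and $\Lambda^{(l)}$. Their cross-covariance $\Sigma_\times^{(l)}$ starts at $t\Sigma^{(1)}$. It follows the first recursion in (1), with $G_{ij}$ evaluated at variances $q_i,q_j$ and covariance $(\Sigma_\times)_{ij}$. By Lemma A.1(2), $G$ is increasing in $z$, with $G(z)\ge g_ig_jz$ and $G(tz)\le tG(z)$. Induction gives $t\Lambda^{(l)}\le\Sigma_\times^{(l)}\le t\Sigma^{(l)}$. Finally, $\Lambda_{ii}\ge q_i/B$. ∎

## E Proof of Theorem 4.4

Here $\hat A=P$, and we take $e=x_o$. Then $\Lambda=aa^\top$, so a $B$-stable schedule has $a_i^2\le q_i\le Ba_i^2$. Fix $\zeta\in(0,1)$. We show that for $B$ close enough to $1$, and then for all large $L$,
$$\zeta^{7}\le\frac{R^*(L,B)^4}{\frac43(B-1)L^3}\le\zeta^{-14}.$$
Below, $o(\cdot)$ and $O(\cdot)$ refer to $L\to\infty$ with the other parameters fixed.

### E.1 Upper bound

Consider any $B$-stable schedule. By Lemma A.3, we can make $Q$ small by taking $B$ close to $1$. Then (8) and Lemma A.1(4) give
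$$\bar q_{l+1}\le\sigma_{l+1}^2V(\bar q_l)\le\sigma_{l+1}^2\,g(\bar q_l)^2\,\bar q_l\,e^{\bar q_l^2}. \tag{17}$$
Thus $u^{(l)}=a^{(l)}/\sqrt{\bar q_l}$ satisfies $u_o^{(1)}=1$ and $u^{(l+1)}\ge P(f\circ u^{(l)})$, where $f_j=e^{-\bar q_l^2/2}g(q_j)/g(\bar q_l)$.

If $u_j^2\le\zeta$, then $q_j\le B\zeta\bar q_l$, and for $B$ close to $1$,
$$\log f_j\ge\tfrac12\big(\beta_Q(1-B\zeta)-Q\big)\bar q_l\ge\tfrac12(1-\zeta)\bar q_l .$$
Otherwise $f_ju_j\ge e^{-Q^2/2}\sqrt\zeta\ge\zeta$. So (11) holds with $\eta=\zeta$ and $\gamma_l=(1-\zeta)\bar q_l/2$.

Let $t=\lceil L^{0.9}\rceil$. Let $l_0$ be the first index in $[t,L]$ with $\Gamma(t,l_0)\ge L^{0.3}$, or $l_0=L$ if there is none. Applying (3) to the first $t$ layers and using the minimality of $l_0$, we get
$$\sum_{l<l_0}\bar q_l=o(\sqrt L). \tag{18}$$

By (12) and (10), $u_j^{(t)}\ge e^{-L^{0.3}}$ whenever $\mathrm{dist}(j,o)\le L^{0.55}$. A walk of $L-t$ steps from $o$ ends in this region with probability $1-o(1)$. Therefore (12) gives $(P^{L-l}u^{(l)})_o\ge\zeta^2$ for $l_0\le l<L$.

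Put $Y_l=\sum_{k=l}^{L-1}\bar q_k^{\,2}$. Since $M_k\ge\sigma_{k+1}g(\bar q_k)P$, inequality (17) implies
$$M_{l,L}\ge\sqrt{\bar q_L/\bar q_l}\;e^{-Y_l/2}P^{L-l}.$$
Insert this in (5) with $T=L$. Jensen's inequality gives $(P^{L-l}(u^{(l)})^3)_o\ge\zeta^6$, and stability bounds the left side of (5) by $(B-1)\bar q_L$. Hence
$$B-1\ \ge\ \frac{\beta_Q^2}3\,\zeta^{12}\sum_{l=l_0}^{L-1}\bar q_l^{\,2}e^{-Y_l}\ \ge\ \frac{\beta_Q^2}3\,\zeta^{12}e^{-Q^2}\big(1-e^{-Y_{l_0}}\big).$$
The last step uses $\bar q_l^{\,2}e^{-Y_l}\ge e^{-Q^2}(e^{-Y_{l+1}}-e^{-Y_l})$.

As $B\downarrow1$, we have $Q\to0$ and $\beta_Q\to2$. So $Y_{l_0}\le\frac34\zeta^{-13}(B-1)$ for $B$ close to $1$. By (18) and Cauchy–Schwarz,
$$\sum_{l<L}\bar q_l\le(1+o(1))\sqrt{\tfrac34\zeta^{-13}(B-1)L}.$$

A step of the walk has moment generating function $(1+2\cosh\theta)/3\le e^{\theta^2/3}$. Chernoff's bound gives $P^L(i,o)\le e^{-3r^2/(4L)}$ at distance $r$. By Lemma A.4(1),
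$$\frac{3R_\varepsilon^2}{4L}\le\sum_{l<L}\bar q_l+O(\log L).$$
Squaring proves the upper bound. All error terms are uniform over stable schedules.

### E.2 Lower bound

Put $q_*=\zeta\sqrt{3(B-1)/(4L)}$. For $l\ge2$, take
$$\sigma_l^2=q_*/V(q_*)=1+2q_*+O(q_*^2),$$
and choose $\sigma_1$ so that $\bar q_1=q_*$. By (8), $\bar q_l\le q_*$ at every layer.

**Stability.** Lemma A.1(4) gives $\dot G\circ\Sigma\le\big(1+(\frac43+o(1))q_*^2\big)G$. By induction,
$$K^{(l)}\le e^{(\zeta^2+o(1))(B-1)}\,\Sigma^{(l)} .$$
For $B$ close to $1$ we have $\zeta^2(B-1)<\log B$, so the schedule is $B$-stable for large $L$.

**Growth.** Let $u^{(l)}=a^{(l)}/\sqrt{q_*}$, so that $\rho_i\ge u_i^{(L)}$. We have
$$\sigma_{l+1}g(q_j)\ge\exp\big(q_*(1-o(1)-Bu_j^2)\big),\qquad \sigma_{l+1}g(q_j)\ge e^{-q_*}.$$
Use the first bound when $u_j^2\le\eta$ and the second otherwise. For any fixed $\eta,\kappa>0$ with $\kappa+B\eta<1$, this proves (11) with cap $\eta$ and $\gamma_l=\kappa q_*$, once $L$ is large.

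**Moving the front.** First take $\kappa=\zeta$ and a small $\eta$, and write $\gamma=\zeta q_*$. Fix $y\ge1$ so large that
$$\mathbb P\big(y\le\sqrt{2/3}\,Z\le y+2\big)>e^{-3y^2/(4\zeta)} .$$
Put $h=\lceil3y^2/(4\zeta\gamma)\rceil=\Theta(\sqrt L)$. Let $I$ be an interval of radius $\lfloor\sqrt h\rfloor$, and let $I'$ be its translate by $\lfloor y\sqrt h\rfloor$. The steps have variance $2/3$, so the central limit theorem gives $P^h\mathbf 1_I\ge e^{-\gamma h}\mathbf 1_{I'}$ for large $L$.

Suppose $u^{(l)}\ge L^{-1}\mathbf 1_I$. Since $\gamma h=O(1)$, we have $L^{-1}e^{\gamma h}\le\eta$. Induction in (11) then gives $u^{(l+k)}\ge L^{-1}e^{\gamma k}P^k\mathbf 1_I$ for $k\le h$. In particular, $u^{(l+h)}\ge L^{-1}\mathbf 1_{I'}$.

By (12) and (10), the supposition holds at $l=h+1$ with $I$ centered at $o$. Iterating, we find a layer $t\le L-L^{0.6}$ and a node $i$ with $u_i^{(t)}\ge1/L$ and
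$$\mathrm{dist}(i,o)=(1-o(1))\frac{yL}{\sqrt h}=(1-o(1))\,\zeta L\sqrt{\tfrac43q_*}.$$

**Raising the signal to level $\varepsilon$.** Now take $\eta=\sqrt\varepsilon$ and a small $\kappa>0$, which is allowed when $B\sqrt\varepsilon<1$. Apply (13) with $p=1-\sqrt\varepsilon$ and with $\lfloor L^{0.6}/2\rfloor$ in place of $h$. The growth factor is $\exp(\Omega(L^{0.1}))$, which exceeds $N^2L/p$ for large $L$. Hence $\rho_i\ge u_i^{(L)}\ge\varepsilon$, and
$$R_\varepsilon^4\ge(1-o(1))\,\zeta^6\cdot\tfrac43(B-1)L^3 .$$
This proves the lower bound. Since $2q_*=\zeta\sqrt{3(B-1)/L}$, letting $\zeta\uparrow1$ gives both assertions of the theorem. ∎
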